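# The Optimal Block-Gradient Complexity of Non-convex General Form Consensus Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In general form consensus optimization, each worker's loss depends on some blocks of a shared model. Zhu, Niu and Li give a block-wise asynchronous ADMM for the non-convex case, with a bound of $C\Delta/\epsilon$ epochs, where $\Delta$ is the initial gap and $C$ is unspecified. We determine the best constant that any method can achieve, up to absolute factors, **on every worker–block graph**. We do so for both the total number of block gradients and the load of the busiest worker. Under the standard block Lipschitz condition, the answer is a variance reduction term plus a coupling term, in which each worker pays for all of its blocks except the heaviest. The lower bound holds for all randomized algorithms, and a lazy coordinate method attains it with non-smooth regularizers. When $N$ workers share one block, variance reduction saves a factor $\sqrt N$, even if each worker also has a private block. When they share two blocks, it saves nothing.

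## 1 Introduction

Training a model whose parameters are divided among $M$ servers, on data divided among $N$ workers, leads to the problem

$$
\min_{z=(z_1,\dots,z_M)} F(z):=\sum_{i=1}^N f_i(z)+\sum_{j=1}^M h_j(z_j). \tag{1}
$$

Each loss $f_i$ is differentiable, possibly non-convex, and depends on only some blocks. Each $h_j$ is proper, closed and convex, and may include a constraint on $z_j$.

Zhu, Niu and Li [2018] propose AsyBADMM for (1). In each of its epochs, a worker evaluates one block gradient $\nabla_j f_i$. Their Theorem 1 bounds the number of epochs needed to bring a squared stationarity residual below $\epsilon$ by $C\Delta/\epsilon$. Any benefit of sparsity or of additional workers is contained in $C$, which they leave unspecified.

The theorem also has a restrictive hypothesis. Its Assumption 1 reads

$$
\|\nabla_jf_i(x)-\nabla_jf_i(z)\|\le L_{i,j}\|x_j-z_j\|\qquad\text{for all }x,z. \tag{2}
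$$

Thus $\nabla_jf_i$ depends on block $j$ alone, so $f_i$ is a sum of functions of single blocks. A logistic loss with features in two blocks is not of this form. The standard block Lipschitz condition [Nesterov, 2012] requires (2) only when $x$ and $z$ agree outside block $j$. We ask how small $C$ can be under either condition.

Two lines of work give upper bounds. Randomized coordinate descent [Nesterov, 2012] needs only the standard condition, but consults every worker of the chosen block. Recursive variance reduction [Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021] consults few workers, but needs Lipschitz bounds on their full gradients. The two ideas have been combined for convex losses [Konečný et al., 2014; Hanzely and Richtárik, 2019], and for non-convex losses with controlled interactions between blocks [Cai et al., 2023].

The closest lower bounds concern a single block. Carmon et al. [2020] treat one function. Fang et al. [2018] and Zhou and Gu [2019] obtain tight bounds for finite sums under mean-square smoothness. Peng et al. [2026] settle individually smooth finite sums, which is the case $M=1$ of our question. Placing a copy of their problem in each block gives a separable instance, so it cannot measure the cost of interactions between blocks.

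In this work, we find that cost on every graph. It can exceed the separable bound by a factor $\sqrt N$. We match it with an algorithm that is never worse than coordinate descent, up to a constant, and can be better by a factor $\sqrt N$. On complete graphs we also find the optimal complexity for every strength of interaction.

Our lower bound uses the zero-chain and random rotation framework of Woodworth and Srebro [2016] and Carmon et al. [2020]. We replace the chain by a tree whose edges pass between blocks. A leaf can be discovered only if the labels on its path form a subsequence of the algorithm's queries. (Wu et al. [2026] use a branch construction, also of possibly exponential dimension, for minimax finite sums.) A logarithmically slow cutoff hides the undiscovered nodes while preserving the block Lipschitz constants.

## 2 Preliminaries

### 2.1 The Consensus Graph

Following Boyd et al. [2011] and Zhu et al. [2018], let $\mathcal E$ be the set of *links* $(i,j)$ for which $f_i$ may depend on $z_j$. Write $\mathcal N(i)$ for the blocks of worker $i$ and $\mathcal N(j)$ for the workers of block $j$. All these sets are nonempty. Let $f=\sum_i f_i$.

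Let $L_j>0$ bound the Lipschitz constant of each loss along block $j$, and put

$$
d_j=|\mathcal N(j)|,\qquad B_j=d_jL_j,\qquad \sigma_j=\sqrt{d_j}\,L_j,\qquad B=\sum_jB_j .
$$

Then $B_j$ is a Lipschitz constant of $\nabla_j f$ along block $j$. For each worker, fix a *heaviest block* $j^*(i)\in\arg\max_{j\in\mathcal N(i)}B_j$. Define the worker's *coupling weight* by

$$
\kappa_i=\sum_{j\in\mathcal N(i)}B_j-\max_{j\in\mathcal N(i)}B_j .
$$

### 2.2 Block-Gradient Algorithms

A *query* consists of a link $(i,j)$ and a point $z$. It returns $f_i(z)$ and $\nabla_jf_i(z)$. An algorithm knows the graph, the regularizers, the dimensions and all constants. It chooses its queries and its output by arbitrary measurable, adaptive and randomized rules. Query points need not be bounded or lie in the span of earlier answers.

Let $Q_i$ be the number of queries made to worker $i$. For AsyBADMM, this is the worker's epoch count. An asynchronous execution whose delays are independent of the instance can be written as a sequence of queries, so our lower bounds apply to it.

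## 3 A Lazy Block-wise Algorithm

We first recall a method that uses exact block gradients, and then remove its unnecessary queries.

### 3.1 Exact Block Updates

Given an estimate $g$ of $\nabla_jf(z)$, define

$$
\Pi_j(z_j,g)=\arg\min_u\ h_j(u)+\langle g,u-z_j\rangle+B_j\|u-z_j\|^2 .
$$

Coordinate descent draws $j$ with probability $B_j/B$ and replaces $z_j$ by $\Pi_j(z_j,\nabla_jf(z))$. It takes $O(B\Delta/\epsilon)$ steps, and a step on block $j$ costs $d_j$ queries. The total is $O(\sum_jd_j^2L_j\,\Delta/\epsilon)$.

### 3.2 Lazy Block Updates

The gradient $\nabla_jf_i$ changes in two ways. When block $j$ moves, the change is controlled by $L_j$, and we track it by sampling. When another block of worker $i$ moves, the change is uncontrolled. We then mark the stored value as stale and recompute it when it is next needed.

**Algorithm 1: Lazy block-wise descent**

Set $z^0=0$ and $p_j=d_j^{-1/2}$, and mark every link stale. For $t=0,\dots,R-1$:

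1. Draw $j=j_t$ with probability $B_j/B$.
2. For each stale link $(i,j)$, set $v_{i,j}=\nabla_jf_i(z^t)$ and remove the mark.
3. Set $g^t=\sum_{i\in\mathcal N(j)}v_{i,j}$ and $z_j^{t+1}=\Pi_j(z^t_j,g^t)$. Keep the other blocks fixed.
4. For each $i\in\mathcal N(j)$, independently with probability $p_j$, add $\big(\nabla_jf_i(z^{t+1})-\nabla_jf_i(z^t)\big)/p_j$ to $v_{i,j}$.
5. With probability $p_j$, *reset* block $j$ by marking all its links stale.
6. Mark $(i,j')$ stale for all $i\in\mathcal N(j)$ and $j'\in\mathcal N(i)\setminus\{j\}$.

Return $z^t$ for a uniformly random $t\in\{0,\dots,R-1\}$.

Steps 4 and 5 use the recursive estimator of SARAH with the random restarts of PAGE. Storing the estimate per link lets step 6 discard only the affected summands. Step 6 invalidates a worker's link to its heaviest block only when one of its other blocks moves. This is why the maximum is subtracted in $\kappa_i$.

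## 4 Complexity Analysis

We consider instances of any finite dimension that satisfy the following assumptions.

**Assumption 1 (Block Lipschitz gradients).** Each $f_i$ is continuously differentiable. For $(i,j)\in\mathcal E$, inequality (2) holds with constant $L_j$ whenever $x$ and $z$ agree outside block $j$.

**Assumption 2 (Initial gap).** $F(0)-\inf F\le\Delta$.

An instance is *separable* if (2) holds with constant $L_j$ for all $x,z$, as in Zhu et al. [2018].

We measure stationarity by the gradient mapping

$$
G_j(z)=2B_j\big(z_j-\Pi_j(z_j,\nabla_jf(z))\big),
$$

which equals $\nabla_jf(z)$ when $h_j=0$. An algorithm *solves* a class if, on each instance in it, the output satisfies $\|G(z)\|^2\le\epsilon$ with probability at least $2/3$. Taking infima over such algorithms and suprema over instances, define

$$
Q^*=\inf\sup\ \sum_i\mathbb E Q_i,\qquad T^*=\inf\sup\ \max_i\mathbb E Q_i .
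$$

The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 1.** *Fix any graph $\mathcal E$ and any constants $L_j$, and let $0<\epsilon\le\Delta\min_jL_j/500$. Under Assumptions 1 and 2, the following hold.*

1. *The optimal total number of queries is*
$$
Q^*\asymp\Big(\sum_jd_j^{3/2}L_j+\sum_i\kappa_i\Big)\frac\Delta\epsilon .
$$
2. *The optimal load of the busiest worker is*
$$
T^*\asymp\Big(\max_j\sqrt{d_j}\,L_j+\max_i\kappa_i\Big)\frac\Delta\epsilon .
$$
3. *On the class of separable instances,*
$$
Q^*\asymp\sum_jd_j^{3/2}L_j\,\frac\Delta\epsilon .
$$

*Algorithm 1 with $R=\lceil54B\Delta/\epsilon\rceil$ attains parts 1 and 2 simultaneously. Without step 6, it attains part 3. The lower bounds hold with every $h_j=0$, and also with every $h_j$ the indicator of a sufficiently large ball.*

The hard instances have bounded interactions: each $\nabla f_i$ is Lipschitz with constant $\max_jB_j$. On complete graphs, we can determine the effect of any tighter bound.

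**Theorem 2.** *In the setting of Theorem 1, let the graph be complete, with $M\ge2$ and $L_j=L$. Restrict the class to instances in which every $\nabla f_i$ is $\bar L$-Lipschitz, where $\bar L\ge L$. Then*

$$
T^*\asymp\frac{Q^*}N\asymp M\min\{NL,\ \sqrt N\,\bar L\}\,\frac\Delta\epsilon .
$$

The two terms are the costs of coordinate descent and of full-gradient variance reduction. On a complete graph, no method improves on the better of the two by more than a constant.

Zhu et al. use a primal–dual residual $P$ that involves the ADMM variables and penalties. We use a residual of $z$ alone in order to compare all algorithms. For $h=0$, the two agree when $x_{i,j}=z_j$ and $y_{i,j}=-\nabla_jf_i(z)$. At other points, summing the partial gradients of the augmented Lagrangian and applying Cauchy–Schwarz gives

$$
\|\nabla f(z)\|^2\le\big(1+(1+\bar L^2)\max_jd_j\big)P
$$

whenever each $\nabla f_i$ is $\bar L$-Lipschitz. Our lower bounds transfer to $P$ with this factor lost. In particular, the order $1/\epsilon$ is optimal for $P$ as well.

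## 5 Examples

The table evaluates Theorem 1 with $L_j=L$. Entries are in units of $L\Delta/\epsilon$, up to absolute constants.

| Graph | Coordinate descent | $Q^*$, separable | $Q^*$ | $T^*$ |
|---|---|---|---|---|
| One shared block | $N^2$ | $N^{3/2}$ | $N^{3/2}$ | $\sqrt N$ |
| One shared block and a private block per worker | $N^2$ | $N^{3/2}$ | $N^{3/2}$ | $\sqrt N$ |
| Two shared blocks | $N^2$ | $N^{3/2}$ | $N^2$ | $N$ |
| $M\ge2$ shared blocks | $MN^2$ | $MN^{3/2}$ | $MN^2$ | $MN$ |

The total in the first row is the known finite-sum complexity. The second row describes personalized models. Private parameters cost only a constant factor, however strongly they interact with the shared ones.

In the last row, the optimum is attained by having all workers evaluate the same block in lockstep. Allowing them to choose different blocks gives no worst-case improvement. For an average of losses with block constant $\ell$, we have $L=\ell/N$, so $T^*\asymp M\ell\Delta/\epsilon$ does not decrease with $N$. This is consistent with the speedups measured by Zhu et al., which concern the time for a fixed number of iterations.

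## 6 Concluding Remarks

We have determined the best constant in the $\Delta/\epsilon$ rate for block-gradient methods on every consensus graph. Passing from separable losses to the standard block Lipschitz condition adds $\sum_i\kappa_i$ to that constant.

The results have three limits. The hard instances have dimension up to exponential in $\Delta/\epsilon$, so the lower bounds do not cover blocks of fixed size. We use one constant $L_j$ per block, and link-dependent constants may allow further savings. Finally, Algorithm 1 reads current iterates, and $T^*$ counts computation without waiting time. The optimal wall-clock time on a general graph with delays remains open.

## A Key Lemmas

For Algorithm 1, write $a_t=z^{t+1}_{j_t}-z^t_{j_t}$ and $e_t=g^t-\nabla_{j_t}f(z^t)$.

**Lemma 1.** *Under Assumption 1,*

$$
\mathbb E\sum_{t<R}\frac{\|e_t\|^2}{B_{j_t}}\le\mathbb E\sum_{t<R}B_{j_t}\|a_t\|^2 .
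$$

*For separable instances, this also holds without step 6.*

*Proof.* Let $I_{s,i}$ indicate that worker $i$ is sampled in step 4 of iteration $s$. With $j=j_s$, put

$$
\zeta_{s,i}=(I_{s,i}/p_j-1)\big(\nabla_jf_i(z^{s+1})-\nabla_jf_i(z^s)\big).
$$

While a link $(i,j)$ is unmarked, $\nabla_jf_i$ changes only through moves of block $j$. This follows from step 6, or from separability. Hence the error in $v_{i,j}$ is the sum of the $\zeta_{s,i}$ generated on this link since its last exact evaluation.

Condition on all block choices and reset decisions. These determine which $\zeta_{s,i}$ occur in $e_t$, and they are independent of the $I_{s,i}$. The point $z^{s+1}$ is computed before the $I_{s,i}$ are drawn. So the $\zeta_{s,i}$ are martingale differences, with conditional second moments at most $L_j^2\|a_s\|^2/p_j$.

Write $s\prec t$ if $s<t$, $j_s=j_t$, and this block is not reset in iterations $s,\dots,t-1$. Only such $s$ contribute to $e_t$. Orthogonality and the identity $d_jL_j^2/(p_jB_j)=p_jB_j$ give

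$$
\mathbb E\frac{\|e_t\|^2}{B_{j_t}}\le\mathbb E\sum_{s\prec t}p_{j_s}B_{j_s}\|a_s\|^2 .
$$

Given the history up to the computation of $z^{s+1}$, the expected number of $t$ with $s\prec t$ is at most $\sum_{k\ge1}(1-p_{j_s})^k\le1/p_{j_s}$. Summing over $t$ proves the lemma. ∎

**Lemma 2.** *Fix a word of length $q$ over an alphabet of size $b$. A uniformly random word of length $K\ge1$ is a subsequence of it with probability at most $\mathrm eq/(bK)$.*

*Proof.* The probability is at most $\binom qKb^{-K}\le(\mathrm eq/(bK))^K$. This suffices when $\mathrm eq\le bK$, and otherwise the claim is trivial. ∎

Now consider a finite rooted tree with root $o$ and all leaves at depth $H$. Give the root weight $\pi_o=1$, and divide each node's weight equally among its children. Each level then has weight one. Use the inner product $\langle X,Y\rangle_\pi=\sum_w\pi_wX_wY_w$.

Let $w^-$ be the parent of $w$. Define $(AX)_w=X_{w^-}$, with $(AX)_o=0$. The adjoint $(A^*X)_w$ is the mean of $X$ over the children of $w$, and is zero at leaves. Both operators have norm at most one. Put

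$$
\Upsilon(x)=2\operatorname{dist}(x,[0,1])^2,\qquad
\Phi(X)=\sum_w\pi_w\Upsilon(X_w)-\langle X,AX\rangle_\pi-X_o .
$$

The gradient of $\Phi$ in this inner product is

$$
g=\Upsilon'(X)-AX-A^*X-\mathbf 1_o .
$$

**Lemma 3.** *We have $\Phi(0)=0$, and for every $X$:*

1. *$\Phi(X)\ge-2H-5/2$.*
2. *$\langle g,X\rangle_\pi\ge\|X\|_\pi^2-C_H$, where $C_H$ depends only on $H$.*
3. *If the leaves with $X_w<1$ have total weight $p$, then $\|g\|_\pi^2\ge4p/9$.*

*Proof.* Since $AX$ vanishes at the root, $\langle X,AX+\mathbf 1_o\rangle_\pi\le\|X\|_\pi^2+1/2$. Also $\Upsilon(x)-x^2\ge-2$, and the total weight is $H+1$. This proves part 1.

The inequality $x\Upsilon'(x)\ge4x^2-4|x|$ gives

$$
\langle g,X\rangle_\pi\ge2\|X\|_\pi^2-(4\sqrt{H+1}+1)\|X\|_\pi,
$$

which proves part 2.

For part 3, let $Y_w=\max\{-X_w,0\}$. If $X_w<0$, then $g_w\le-4Y_w+(AY)_w+(A^*Y)_w$. Hence $4Y\le|g|+AY+A^*Y$ at every node, and so $\|Y\|_\pi\le\|g\|_\pi/2$.

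Let $\mathcal F$ be the set of nodes with $X_w<1$ whose proper ancestors all have value at least one. Every leaf with $X_w<1$ lies at or below a node of $\mathcal F$, so $\mathcal F$ has weight at least $p$. For $w\in\mathcal F$, we have $\Upsilon'(X_w)\le0$ and $(AX+\mathbf 1_o)_w\ge1$. Thus $g_w\le-1+(A^*Y)_w$. Taking norms in $\mathbf 1_{\mathcal F}\le|g|+A^*Y$ gives $\sqrt p\le\frac32\|g\|_\pi$. ∎

We next place trees in the consensus graph. Each node $w$ receives a block $j(w)$. Each non-root node also receives a worker $i(w)$ linked to both $j(w)$ and $j(w^-)$. Its *label* is the link $(i(w),j(w))$.

Each tree has a worker set $W$, a scale $S$, and a set of *charged links*. Put $K=\lfloor S\Delta/(64\epsilon)\rfloor$. We use three types of tree.

- **Type I, on a block $j$.** Take $W=\mathcal N(j)$, $S=\sigma_j/7$ and height $K$. All nodes lie in block $j$. Each internal node has one child for each worker in $W$. The charged links are $W\times\{j\}$.

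- **Type II, on a block $j$.** Take a nonempty $W\subseteq\{i\in\mathcal N(j):j^*(i)\ne j\}$, $S=B_j/7$ and height $2K$. Nodes of even depth lie in block $j$. Each internal node of even depth has, for every $i\in W$, a child with label $(i,j^*(i))$. That child has a single child, with label $(i,j)$. The charged links are $W\times\{j\}$.

- **Type III, on two blocks $j\neq j'$ in the setting of Theorem 2.** Take $W=\{1,\dots,N\}$, $S=\min\{NL,\sqrt N\bar L\}/7$ and height $K$. Levels alternate between the two blocks. Each internal node has one child for each worker. The charged links are $W\times\{j,j'\}$.

In each case, the leaves have equal weights and correspond to the words $(i_1,\dots,i_K)\in W^K$. The path to a leaf contains, in order, charged labels with workers $i_1,\dots,i_K$. Since $S\ge\min_jL_j/7$, the hypothesis on $\epsilon$ gives

$$
K\ge1,\qquad K\ge S\Delta/(128\epsilon). \tag{3}
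$$

The *class* of type I is the separable class, that of type II is the full class of Theorem 1, and that of type III is the class of Theorem 2.

**Lemma 4.** *Take a nonempty family of trees $\tau$ of one type, with disjoint sets of charged links, and let $Z=\sum_\tau|W_\tau|S_\tau$. Suppose an algorithm solves the corresponding class with a uniformly bounded expected number of queries. Then, on some instance with $h=0$, it makes at least $Z\Delta/(1400\epsilon)$ charged queries in expectation. The same holds with each $h_j$ the indicator of a sufficiently large ball.*

## B Proof of Lemma 4

We construct a function on the trees, embed it in the blocks, and show that only discovered nodes are useful to the algorithm.

### B.1 The Function on the Trees

Set

$$
\omega_\tau=|W_\tau|S_\tau/Z,\qquad\theta_\tau=3\sqrt{\epsilon\omega_\tau}/S_\tau .
$$

Introduce a real variable $\xi_w$ for each node. On tree $\tau$, let $X_w=\xi_w/(\theta_\tau\sqrt{\pi_w})$, and define

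$$
\phi(\xi)=\sum_\tau S_\tau\theta_\tau^2\,\Phi_\tau(X).
$$

Every height is at most $2K_\tau$, so Lemma 3(1) gives

$$
\phi\ge-\sum_\tau7K_\tau S_\tau\theta_\tau^2\ge-\tfrac{63}{64}\Delta . \tag{4}
$$

We have $\partial\phi/\partial\xi_w=S_\tau\theta_\tau\sqrt{\pi_w}\,g_w$. If $p_\tau$ is the weight of the leaves of $\tau$ with $X_w<1$, Lemma 3(3) therefore gives

$$
\|\nabla\phi(\xi)\|^2\ge4\epsilon\sum_\tau\omega_\tau p_\tau . \tag{5}
$$

We distribute $\phi$ among the workers as follows, omitting the index $\tau$.

- The *node term* $2S\operatorname{dist}(\xi_w,[0,\theta\sqrt{\pi_w}])^2$ is divided equally among the workers of block $j(w)$.
- The *edge term* $-S\sqrt{\pi_w/\pi_{w^-}}\,\xi_{w^-}\xi_w$ goes to worker $i(w)$.
- The *root term* $-S\theta\xi_o$ goes to any worker of block $j(o)$.

Consider the Hessian in $\xi$ of one worker's share. Different trees use disjoint variables, so we can bound each tree separately. Node terms contribute diagonal entries of at most $4S/d_{j(w)}$. Each node lies in at most two edge terms of the worker, so these terms contribute a matrix whose norm is at most twice their largest coefficient in absolute value.

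- In type I, all terms stay in block $j$. The norm is at most $4S/d_j+2S/\sqrt{d_j}\le\frac67L_j$.
- In type II, edge terms join different blocks and contribute nothing to the diagonal blocks. Every node satisfies $B_{j(w)}\ge B_j=7S$, so its diagonal entry is at most $\frac47L_{j(w)}$. The full norm is at most $6S=\frac67B_j$.
- In type III, edge terms again join different blocks. The diagonal blocks have norm at most $4S/N\le\frac47L$, and the full norm is at most $6S/\sqrt N\le\frac67\bar L$.

These bounds remain valid if each term's Hessian is multiplied by its own number in $[0,1]$.

### B.2 The Embedding

Let every block be $\mathbb R^n$. In each block $j$, choose orthonormal vectors $u_w$ for the nodes with $j(w)=j$. Set $\xi_w(z)=\langle u_w,z_{j(w)}\rangle$.

Let $\eta\in(0,1)$ be small. In the rest of this appendix, the positive constants $c,C$ and those in $O(\cdot)$ may depend on the trees and the problem parameters. They do not depend on $\eta$, $n$ or the vectors $u_w$.

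Choose $\delta\in(0,\eta)$ and a smooth function $\chi:\mathbb R\to[0,1]$ with

$$
\chi=0\text{ on }(-\infty,\log\delta],\qquad\chi=1\text{ on }[\log\eta,\infty),\qquad|\chi'|,|\chi''|\le\eta .
$$

Such a function exists once $\delta$ is small enough.

For a node or edge term $\varphi$, let $r$ be the Euclidean norm of its one or two variables $\xi_w(z)$. Let $s=(1+\sum_j\|z_j\|^2)^{1/2}$, where the sum is over the blocks containing its nodes. Then $r\le s$. Replace $\varphi$ by

$$
\tilde\varphi(z)=\chi(\psi)\,\varphi,\qquad\psi=\log(r/s),
$$

with value zero at $r=0$. This vanishes when $r\le\delta s$ and equals $\varphi$ when $r\ge\eta s$.

With derivatives taken in $z$, we have

$$
|\varphi|\le Cr^2,\qquad\|\nabla\varphi\|\le Cr,\qquad\|\nabla\psi\|\le2/r,\qquad\|\nabla^2\psi\|\le2/r^2 .
$$

It follows that

$$
|\tilde\varphi-\varphi|\le C\eta^2s^2,\qquad\|\nabla\tilde\varphi-\nabla\varphi\|\le C\eta s . \tag{6}
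$$

Almost everywhere, the product rule also gives

$$
\nabla^2\tilde\varphi-\chi\nabla^2\varphi
=\chi'\big(\nabla\psi\nabla\varphi^\top+\nabla\varphi\nabla\psi^\top+\varphi\nabla^2\psi\big)+\chi''\varphi\,\nabla\psi\nabla\psi^\top=O(\eta) \tag{7}
$$

in operator norm, uniformly in $z$.

Define $f_i$ as the sum of its modified node and edge terms, its root terms, and $\frac{\sqrt\eta}2\sum_{j\in\mathcal N(i)}\|z_j\|^2$. Its gradient is locally Lipschitz, so almost-everywhere Hessian bounds imply the corresponding Lipschitz bounds, by mollification. By (7), the bounds of Section B.1 increase by only $O(\sqrt\eta)$. Thus all required Lipschitz conditions hold for small $\eta$. In type I each term depends on one block, so the instance is separable.

We have $f(0)=0$. By (4) and (6), for small $\eta$,

$$
f(z)\ge-\tfrac{63}{64}\Delta-C\eta^2(1+\|z\|^2)+\tfrac{\sqrt\eta}2\|z\|^2\ge-\Delta .
$$

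Hence the instance belongs to the required class.

Lemma 3(2) and (6) give, for small $\eta$,

$$
\langle\nabla f(z),z\rangle\ge c\|\xi(z)\|^2+\tfrac{\sqrt\eta}2\|z\|^2-C . \tag{8}
$$

If $\|\nabla f(z)\|^2\le\epsilon$, the left side is at most $\sqrt\epsilon\|z\|$. Then $\|z\|=O(\eta^{-1/2})$ and $\|\xi(z)\|=O(\eta^{-1/4})$. Moreover, by (6),

$$
\langle u_w,\nabla_{j(w)}f(z)\rangle=\frac{\partial\phi}{\partial\xi_w}+\sqrt\eta\,d_{j(w)}\xi_w+O\big(\eta(1+\|z\|)\big).
$$

Therefore $\|\nabla\phi(\xi(z))\|\le\sqrt\epsilon+O(\eta^{1/4})$, and $\delta\|z\|=O(\sqrt\eta)$. Fix $\eta$ so small that $\|\nabla f(z)\|^2\le\epsilon$ implies

$$
\|\nabla\phi(\xi(z))\|^2<2\epsilon,\qquad\delta\|z\|<\min_{\tau,\ w\in\tau}\theta_\tau\sqrt{\pi_w}. \tag{9}
$$

### B.3 Undiscovered Nodes Stay Hidden

Choose an integer $\bar Q$ larger than twelve times the algorithm's uniform bound on its expected number of queries. On every instance, it stops within $\bar Q$ queries with probability at least $11/12$. We follow it for at most $\bar Q$ queries $(i_t,j_t,z^t)$, and regard its output as one further point $z^t$.

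Let $D_0$ be the set of roots, and define the *discovered* nodes by

$$
D_t=D_{t-1}\cup\{w:\ w^-\in D_{t-1},\ (i(w),j(w))=(i_t,j_t)\}.
$$

Choose the orthonormal frames $(u_w)$ uniformly at random, independently across blocks. We claim that for large $n$, with probability at least $11/12$, all these points satisfy

$$
\sum_{w\notin D_{t-1},\ j(w)=j}\xi_w(z^t)^2\le\delta^2\|z_j^t\|^2\qquad\text{for every }j. \tag{10}
$$

Fix the algorithm's random seed. Run it against a modified oracle that, at query $t$, omits every term having no node in $D_{t-1}$.

If a retained term of worker $i_t$ has a node in block $j_t$, that node belongs to $D_t$. The term's gradient in that block is a combination of $z^t_{j_t}$ and the vectors of those nodes. Its coefficients and the term's value depend only on $\xi(z^t)$ and the block norms of $z^t$. Consequently, the first $t$ answers and the next point $z^{t+1}$ are determined by

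$$
\mathcal H_t=\big(\xi(z^1),\dots,\xi(z^t),\ (u_w)_{w\in D_t}\big).
$$

Let $V_{t,j}$ be the span of $z_j^1,\dots,z_j^t$ and the vectors $u_w$ with $w\in D_t$ and $j(w)=j$. Applying to frame $j$ an orthogonal map that fixes $V_{t,j}$ pointwise leaves $\mathcal H_t$ unchanged. The frames are uniformly distributed, so their conditional law given $\mathcal H_t$ is invariant under such maps.

Let $q_{t,j}$ be the normalized projection of $z_j^t$ onto $V_{t-1,j}^\perp$, or zero if this projection vanishes. If there are $m$ nodes in total, the invariance gives

$$
\mathbb E\sum_{t,w}\langle u_w,q_{t,j(w)}\rangle^2\le\frac{m(\bar Q+1)}{n-\bar Q-m}.
$$

For large $n$, the sum is at most $\delta^2/4$ with probability at least $11/12$.

On this event, write $z_j^t=a+a'$. Here $a$ lies in the span of $q_{1,j},\dots,q_{t,j}$, whose nonzero members are orthonormal. The vector $a'$ lies in the span of the $u_w$ in block $j$ with $w\in D_{t-1}$.

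The projection of $a$ onto the span of the whole frame has norm at most $\delta\|a\|/2$. So the component of $z_j^t$ orthogonal to the frame has norm at least $\|a\|/2$, which gives $\|a\|\le2\|z_j^t\|$. Only $a$ contributes to the undiscovered coordinates, and (10) follows.

By (10), every omitted term has $r<\delta s$ at $z^t$, and hence vanishes near $z^t$. By induction on $t$, the true and modified runs coincide on this event. Averaging over the seed proves the claim.

### B.4 Counting the Queries

With probability at least $\frac23-\frac1{12}-\frac1{12}=\frac12$, the algorithm succeeds, stops within $\bar Q$ queries, and satisfies (10). Consider such a run.

By (9) and (10), every undiscovered leaf has $X_w<1$ at the output. By (5) and (9), $\sum_\tau\omega_\tau p_\tau<1/2$. So if $\lambda_\tau$ is the fraction of leaves of $\tau$ that were discovered, then

$$
\sum_\tau\omega_\tau\lambda_\tau>1/2 .
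$$

Let $n_\tau$ count the queries on the charged links of $\tau$. The word of a discovered leaf is a subsequence of the word formed by the workers of those queries. Lemma 2 holds for every fixed word, so it applies to the realized one. With (3), it gives

$$
\frac12<\sum_\tau\frac{|W_\tau|S_\tau}Z\cdot\frac{\mathrm e\,n_\tau}{|W_\tau|K_\tau}\le\frac{128\,\mathrm e\,\epsilon}{Z\Delta}\sum_\tau n_\tau .
$$

Thus $\sum_\tau n_\tau\ge Z\Delta/(700\epsilon)$ with probability at least $1/2$. For some choice of frames, the expected number of charged queries is therefore at least $Z\Delta/(1400\epsilon)$.

Finally, let each $h_j$ be the indicator of a ball of radius $\varrho$ about zero. Suppose $\|G(z)\|^2\le\epsilon$, and put $z_j^+=\Pi_j(z_j,\nabla_jf(z))$. The vector $G_j(z)-\nabla_jf(z)$ is a nonnegative multiple of $z_j^+$, so

$$
\langle\nabla f(z),z^+\rangle\le\langle G(z),z^+\rangle .
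$$

Since $\|z-z^+\|=O(1)$ and $\|\nabla f(z)\|=O(1+\|z\|)$, we get $\langle\nabla f(z),z\rangle\le C(1+\|z\|)$ with $C$ independent of $\varrho$. By (8), $z$ and $z^+$ are bounded independently of $\varrho$. For large $\varrho$, the point $z^+$ is interior and $G(z)=\nabla f(z)$. The same proof then applies. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 1

**Accuracy of Algorithm 1.** Let $j=j_t$. The objective defining $\Pi_j$ is $2B_j$-strongly convex, so

$$
h_j(z_j^{t+1})+\langle g^t,a_t\rangle+2B_j\|a_t\|^2\le h_j(z_j^t).
$$

Adding the descent inequality for $f$ along block $j$ gives

$$
F(z^{t+1})-F(z^t)\le-\langle e_t,a_t\rangle-\tfrac32B_j\|a_t\|^2\le\frac{\|e_t\|^2}{2B_j}-B_j\|a_t\|^2 .
$$

Summing over $t$ and applying Lemma 1, we obtain

$$
\mathbb E\sum_t\frac{\|e_t\|^2}{B_{j_t}}\le\mathbb E\sum_tB_{j_t}\|a_t\|^2\le2\Delta .
$$

Nonexpansiveness of the proximal map gives $\|G_j(z^t)\|\le2B_j\|a_t\|+\|e_t\|$. Since $j_t$ is independent of $z^t$,

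$$
\frac1B\sum_t\mathbb E\|G(z^t)\|^2
=\mathbb E\sum_t\frac{\|G_{j_t}(z^t)\|^2}{B_{j_t}}
\le\mathbb E\sum_t\Big(6B_{j_t}\|a_t\|^2+\frac{3\|e_t\|^2}{B_{j_t}}\Big)\le18\Delta .
$$

The output therefore has $\mathbb E\|G\|^2\le18B\Delta/R\le\epsilon/3$. By Markov's inequality, it succeeds with probability at least $2/3$.

**Cost of Algorithm 1.** Fix a worker $i$ and let $j=j^*(i)$. A visit to any other block of this worker costs it at most three queries, and causes at most one later refresh of $(i,j)$. A visit to $j$ causes at most $3p_j$ queries in expectation through steps 4 and 5. There is also one initial refresh of $(i,j)$. Since $p_jB_j=\sigma_j$ and $R/B\le55\Delta/\epsilon$,

$$
\mathbb EQ_i\le1+55\big(4\kappa_i+3\sigma_{j^*(i)}\big)\frac\Delta\epsilon . \tag{11}
$$

The hypothesis on $\epsilon$ absorbs the additive one. Also $\sum_i\sigma_{j^*(i)}\le\sum_jd_j^{3/2}L_j$. This proves the upper bounds in parts 1 and 2.

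Without step 6, each link $(i,j)$ costs at most $1+165\sigma_j\Delta/\epsilon$ queries in expectation. Summing over links proves the upper bound in part 3.

**Lower bounds.** We may assume that the expected number of queries is uniformly bounded, since otherwise both worst-case costs are infinite. We apply Lemma 4 to four families.

1. One type I tree on every block gives $Z=\frac17\sum_jd_j^{3/2}L_j$. This proves part 3 and the first term of part 1.
2. Take a type II tree on each block $j$ for which $W=\{i\in\mathcal N(j):j^*(i)\ne j\}$ is nonempty. Then $Z=\frac17\sum_i\kappa_i$, which gives the second term of part 1.
3. A single type I tree on block $j$ gives $Z=d_j\sigma_j/7$. Its charged links belong to $d_j$ workers, so one of them makes $\Omega(\sigma_j\Delta/\epsilon)$ expected queries. This gives the first term of part 2.
4. Fix a worker $i$. Take a type II tree with $W=\{i\}$ on every $j\in\mathcal N(i)\setminus\{j^*(i)\}$. Then $Z=\kappa_i/7$, and all charged links belong to $i$. This gives the second term of part 2.

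An empty family corresponds to a zero term and needs no argument. The larger of two terms is at least half their sum, which completes the proof. ∎

### C.2 Proof of Theorem 2

Form $\lfloor M/2\rfloor$ disjoint pairs of blocks and place a type III tree on each. Lemma 4 gives

$$
Q^*=\Omega\big(MN\min\{NL,\sqrt N\bar L\}\,\Delta/\epsilon\big),
$$

and $T^*\ge Q^*/N$.

For the upper bound, (11) gives $O(MNL\Delta/\epsilon)$ queries per worker. Alternatively, merge all blocks into one with constant $\bar L$ and run Algorithm 1. Each full gradient costs $M$ queries, so (11) gives $O(M\sqrt N\bar L\Delta/\epsilon)$ queries per worker.

The merged run controls the gradient mapping with parameter $2N\bar L$, whereas $G$ has parameter $2NL$. The norm of a gradient mapping is nondecreasing in this parameter [Beck, 2017, Theorem 10.9], so the run also controls $\|G\|$. Choosing the cheaper of the two methods proves the theorem. ∎
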